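# Bayesian Networks as Steady States of Continuous Time Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed acyclic graph can be the structure of a Bayesian network or of a continuous time Bayesian network (CTBN). We ask whether every Bayesian network is the steady state of a CTBN with the same graph and, if not, how far apart the time granularities of the variables must be to come within $\varepsilon$ of it. We answer both questions for every graph. In the worst case, the ratio between the fastest and the slowest variable is $\Theta(\varepsilon^{-\kappa})$, where $\kappa$ is an integer that can be computed from the graph in polynomial time. Every Bayesian network over the graph is an exact steady state if and only if $\kappa=0$, a case described by two local conditions. Markov chains have $\kappa=0$, hidden Markov models have $\kappa=1$, and second-order Markov chains on $n$ variables have $\kappa=n-3$. Two Markov equivalent graphs can require a constant ratio and an exponentially large one for the same distribution.

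## 1 Introduction

Many data sets are snapshots of systems that never stop changing. When we fit a Bayesian network to such data, we often read its edges as the mechanisms of the system. This reading presumes that a process whose mechanisms follow those edges could have produced the distribution.

Continuous time Bayesian networks (Nodelman et al., 2002) let us examine this presumption. In a CTBN, the parents of a variable control the intensities with which it changes value. Nodelman et al. (2003) emphasize that each variable can then have its own time granularity. They also describe *entanglement*: when we observe only time slices, a variable becomes dependent on its more distant ancestors. With very coarse slices, their learning algorithm sees only the steady state. Because of entanglement, that distribution usually does not factor over the graph of the CTBN.

There are two familiar ways to remove the entanglement. The first is to add edges, letting each variable respond to its whole Markov blanket, as in Glauber dynamics and continuous time Markov networks (El-Hay et al., 2006). This gives up the direction of the mechanisms. The second is to make every variable much faster than its parents, an idea that goes back to Simon and Ando (1961) and underlies the equilibrium semantics of Lauritzen and Richardson (2002). This keeps the graph, but it is only approximate and spends a new time granularity on each generation.

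Earlier work does not say when this expense is necessary. Boege et al. (2025) show, for diffusions, that the graph by itself guarantees only marginal independencies in the steady state. On the other hand, special one-directional dynamics preserve the Ising measure exactly (Künsch, 1984; Godrèche & Bray, 2009), and intertwined Markov chains can be stacked into exactly solvable hierarchies (Diaconis & Fill, 1990; Borodin & Ferrari, 2014).

In this paper, we determine the cost for every graph. We define *layerings*, which specify the edges along which a child can run at the speed of its parent. A layering of height $\kappa$ yields a CTBN with error $O(\varepsilon)$ whose speeds span a factor $O(\varepsilon^{-\kappa})$. Conversely, for suitable Bayesian networks, the speeds of any accurate CTBN define a layering.

## 2 Continuous Time Bayesian Nets

### 2.1 Two Readings of a Graph

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,n\}$. Node $v$ carries a variable $X_v$ with $d_v\ge2$ values. We write $Pa(v)$ for its parents, $Fa(v)=Pa(v)\cup\{v\}$ for its family, and $An(v)$ for its ancestors, including $v$. A set is *ancestral* if it contains the parents of its members. Given an assignment $x$, we write $x^{u,t}$ for the result of changing $x_u$ to $t$.

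A *Bayesian network* over $\mathcal G$ is a distribution
$$P(x)=\prod_v p_v(x_v\mid x),$$
where the table $p_v(\cdot\mid x)$ depends only on $x_{Pa(v)}$. We assume throughout that all table entries are positive.

A *CTBN* over $\mathcal G$ is a Markov process in which $X_v$ moves from $s$ to $t\neq s$ with an intensity $q_v(s,t\mid x)\ge0$ that depends only on $x_{Pa(v)}$. Its joint intensity matrix $\mathbf Q$ is *variable-based*: each transition changes one variable. We consider irreducible CTBNs, which have a unique steady state $\pi$. The variables in an ancestral set $A$ form a CTBN of their own, with intensity matrix $\mathbf Q_A$ and steady state the marginal $\pi_A$.

### 2.2 Time Granularity

**Definition 2.1** *The* speed $\lambda_v$ *of $X_v$ is its largest intensity. The* spread *of a CTBN is $\max_v\lambda_v/\min_v\lambda_v$. For a Bayesian network $P$ over $\mathcal G$, let $\rho_P(\varepsilon)$ be the infimum of the spread over all CTBNs over $\mathcal G$ whose steady state is within total variation distance $\varepsilon$ of $P$.* ∎

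Asymptotic notation refers to $\varepsilon\to0$, with constants that may depend on $P$.

## 3 Layering CTBN Structure

### 3.1 Layerings

Given integer levels $\ell(v)$, we call an edge $u\to v$ *flat* if $\ell(u)=\ell(v)$.

**Definition 3.1** *An assignment of levels is a* layering *if:*

- **(L1)** *Every edge $u\to v$ has $\ell(u)\le\ell(v)$.*
- **(L2)** *If $u\to c$ and $u\to v$ are distinct flat edges, then $Fa(c)\subseteq Pa(v)$ or $Fa(v)\subseteq Pa(c)$.*
- **(L3)** *If $u\to v$ is flat, then $Pa(u)\setminus Pa(v)$ is empty or consists of one node $j$, and in the latter case $j\to u$ is flat.*

*Its* height *is $\max\ell-\min\ell$. We write $\kappa(\mathcal G)$ for the least height of a layering.* ∎

Giving each node the length of the longest path that ends at it produces a layering with no flat edges. So $\kappa(\mathcal G)$ is at most the depth of $\mathcal G$. Our main result is the following.

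**Theorem 3.2** *Let $\kappa=\kappa(\mathcal G)$.*

*(a) Every Bayesian network $P$ over $\mathcal G$ has $\rho_P(\varepsilon)=O(\varepsilon^{-\kappa})$. If $\kappa=0$, then $P$ is exactly the steady state of a CTBN over $\mathcal G$.*

*(b) Some Bayesian network $P$ over $\mathcal G$ has $\rho_P(\varepsilon)=\Omega(\varepsilon^{-\kappa})$. If no node has two or more parents, this holds whenever the tables of the non-root nodes are square invertible matrices.*

We prove (a) in Section 4 and (b) in Section 5. First we draw out the meaning of the definition. Let $N(v)$ be the set of parents joined to $v$ by flat edges, and let $S(v)=Pa(v)\setminus N(v)$ be the set of slower parents.

**Lemma 3.3** *In a layering, if $u\to v$ is flat and $Pa(u)\not\subseteq Pa(v)$, then $|N(u)|=1$ and $S(u)\subseteq Pa(v)$.*

*Proof.* By (L3), $Pa(u)\setminus Pa(v)=\{j\}$ with $j\in N(u)$. Any other $w\in N(u)$ would have flat edges to both $u$ and $v$. Then (L2) would give $Fa(u)\subseteq Pa(v)$, a contradiction. ∎

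**Corollary 3.4** *Every Bayesian network over $\mathcal G$, on any finite domains, is the steady state of a CTBN over $\mathcal G$ if and only if both of the following hold:*

1. *Any two children of a node are adjacent.*
2. *If $u\to v$ and $u$ has at least two parents, then $Pa(u)\subseteq Pa(v)$.*

*Proof.* An exact steady state has bounded $\rho_P$. So, by Theorem 3.2, the property holds if and only if the constant assignment is a layering. If it is, (L2) gives condition 1 and Lemma 3.3 gives condition 2. Conversely, condition 2 gives (L3). For (L2), let $c$ and $v$ be children of $u$, with $c\to v$ by condition 1. Either $Pa(c)=\{u\}$ or condition 2 applies to $c$. In both cases $Fa(c)\subseteq Pa(v)$. ∎

**Example 3.5** In a tree directed away from its root, (L2) and (L3) say exactly that the flat edges form a path starting at the root. Hence
$$\kappa=\min_{\text{paths }\gamma\text{ from the root}}\ \max_v\ \mathrm{dist}(v,\gamma).\tag{1}$$
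Chains have $\kappa=0$. Naive Bayes models and hidden Markov models with at least two observations have $\kappa=1$. The complete binary tree of depth $L$ has $\kappa=L$.

**Example 3.6** In a second-order Markov chain on $n\ge3$ variables, $Pa(i)=\{i-1,i-2\}\cap\{1,\dots,n\}$. Suppose that $i\to i+1$ is flat for some $i\ge3$. By (L3) and (L1), the nodes $i-2,\dots,i+1$ share a level, and then (L2) fails at $i-1$. So $\kappa\ge n-3$, and the layering $(0,0,0,1,\dots,n-3)$ attains this bound.

### 3.2 Layering Search

The conditions are preserved under pointwise maxima, so we can use the standard propagation algorithm for such constraints (Jeavons & Cooper, 1995).

**Theorem 3.7** *A layering of least height can be found in polynomial time.*

*Proof.* Start with $\ell\equiv n$. While some condition is violated, choose a violation, preferring violations of (L1), and lower its node $u$ by one. Let $\ell'$ be an optimal layering, shifted to have maximum $n$. We claim that $\ell\ge\ell'$ throughout.

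Suppose that $\ell\ge\ell'$ and $\ell(u)=\ell'(u)$. Any edge $u\to v$ with $\ell(v)\le\ell(u)$ is then flat for both assignments. Also, $\ell(j)<\ell(u)$ implies $\ell'(j)<\ell'(u)$. So the chosen violation cannot be at $u$, as $\ell'$ has none. This proves the claim.

The algorithm therefore stops within $n^2$ steps, at a layering whose values lie in $[n-\kappa,n]$. ∎

## 4 CTBN Parameter Construction

### 4.1 The Balance Equation

It is convenient to check stationarity by reversing time (Kelly, 1979). Fix $P$, and define the *locally reversed* intensities
$$\tilde q_u(s,t\mid x)=q_u(t,s\mid x)\,\frac{p_u(t\mid x)}{p_u(s\mid x)}.$$
Let $\tilde{\mathbf Q}_{u\mid x}$ be the intensity matrix with these off-diagonal entries. For an ancestral set $B$ containing $u$, an assignment $x$ to $B$, and $t\ne x_u$, define the *backward intensity*
$$b^B_u(x,t)=q_u(t,x_u\mid x)\frac{P_B(x^{u,t})}{P_B(x)}=\tilde q_u(x_u,t\mid x)\prod_{c\in B:\ u\to c}\Lambda_c(x),\tag{2}$$
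where $\Lambda_c(x)=p_c(x_c\mid x^{u,t})/p_c(x_c\mid x)$.

Now let $v\notin B$ have all its parents in $B$, and let $A=B\cup\{v\}$. The movement of the parents creates a *drift*
$$\sigma^B_v(s\mid x)=\sum_{u\in Pa(v)}\ \sum_{t\ne x_u}b^B_u(x,t)\big[p_v(s\mid x^{u,t})-p_v(s\mid x)\big],\tag{3}$$
which sums to zero over $s$. The movement of $X_v$ itself creates *flows* $\phi(s,t)=p_v(s\mid x)\,q_v(s,t\mid x)$, with net outflow
$$\delta_v(s\mid x)=\sum_{t\neq s}\big[\phi(s,t)-\phi(t,s)\big]=\big(p_v(\cdot\mid x)\,\tilde{\mathbf Q}_{v\mid x}\big)(s).$$
Finally, let $I_A=(P_A\mathbf Q_A)/P_A$ be the imbalance of $P_A$, with the ratio taken entrywise.

**Lemma 4.1** $\;p_v(s\mid x)\,\big[I_A(x,s)-I_B(x)\big]=\sigma_v^B(s\mid x)-\delta_v(s\mid x).$

*Proof.* Let $q(x)$ be the total exit intensity of $x$ in $\mathbf Q_B$. Computing inflow minus outflow and dividing by $P_B(x)$ gives
$$I_B(x)=\sum_{u,t}b^B_u(x,t)-q(x),$$
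$$p_v(s\mid x)I_A(x,s)=\sum_{u,t}b^B_u(x,t)\,p_v(s\mid x^{u,t})-p_v(s\mid x)\,q(x)-\delta_v(s\mid x).$$
Subtract $p_v(s\mid x)$ times the first equation from the second. Terms with $u\notin Pa(v)$ cancel. ∎

The lemma remains true if each variable's intensities may depend on all of its predecessors in a topological order. Thus, $P$ is stationary if each variable's net outflow equals its drift. The difficulty is that, in a CTBN, the outflow can depend only on the parents, whereas the drift may depend on other variables.

### 4.2 Within a Level

Fix a layering with least level $0$ and height $\kappa$. Order the nodes by level, and topologically within each level. In the rest of this section, $B$ is the set of predecessors of $v$. Let $\sigma_v^{\mathrm{flat}}$ be the part of (3) that comes from $u\in N(v)$.

**Lemma 4.2** *There is a CTBN over $\mathcal G$ with positive intensities $q^0$ for which $\delta_v=\sigma_v^{\mathrm{flat}}$ at every node.*

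*Proof.* We choose the intensities in order and maintain an additional property:

> (∗) If $|N(v)|\le1$, then $\tilde q_v(s,t\mid x)=\mu_v(t\mid x)$, where $\mu_v$ is a positive distribution that depends only on $x_{S(v)}$.

We first show that $b_u^B$ depends only on $x_{Pa(v)}$ when $u\in N(v)$. A child $c\in B$ of $u$ lies on the level of $u$ and $v$. By (L2), $Fa(c)\subseteq Pa(v)$, which takes care of the factors $\Lambda_c$ in (2). The remaining factor $\tilde q_u$ depends only on $x_{Fa(u)}$, which suffices if $Pa(u)\subseteq Pa(v)$. Otherwise, we use Lemma 3.3 and (∗). Hence $\sigma_v^{\mathrm{flat}}$ depends only on $x_{Pa(v)}$.

It remains to choose positive flows with this net outflow. There are three cases.

**No flat parent.** Take $\phi(s,t)=p_v(s\mid x)\,p_v(t\mid x)$. The net outflow is zero, and (∗) holds with $\mu_v=p_v$.

**One flat parent $u$.** The node $u$ has no child in $B$, as such a child would be a second flat parent of $v$. If $Pa(u)\subseteq Pa(v)$, then $N(u)\subseteq N(v)\setminus\{u\}=\emptyset$. Otherwise Lemma 3.3 applies. Either way, $|N(u)|\le1$ and $S(u)\subseteq S(v)$. Thus $b_u^B(x,t)=\mu_u(t\mid x)$, and
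$$\sigma^{\mathrm{flat}}_v(s\mid x)=\mu_v(s\mid x)-p_v(s\mid x),\qquad\text{where }\ \mu_v(s\mid x)=\sum_t\mu_u(t\mid x)\,p_v(s\mid x^{u,t}).$$
The distribution $\mu_v$ depends only on $x_{S(v)}$. The flows $\phi(s,t)=\mu_v(s\mid x)\,p_v(t\mid x)$ have the required net outflow and satisfy (∗).

**Several flat parents.** Take $\phi(s,t)=K+\sigma_v^{\mathrm{flat}}(s\mid x)/d_v$, with $K$ large enough to make the flows positive. Since the drift sums to zero, the net outflow is $\sigma_v^{\mathrm{flat}}$. ∎

The second case is an intertwining in the sense of Diaconis and Fill (1990). Under the reversed dynamics, $X_v$ ignores its flat parent, so the children of $v$ need not see that parent.

### 4.3 Across Levels

*Proof of Theorem 3.2(a).* If $\kappa=0$, all edges are flat, and Lemmas 4.1 and 4.2 show that $P$ is stationary for $q^0$.

In general, consider the CTBN with intensities $q_v=\varepsilon^{-\ell(v)}q_v^0$. Its spread is $O(\varepsilon^{-\kappa})$. We construct an auxiliary process for which $P$ is exactly stationary. Its intensities $\hat q_v=(1+O(\varepsilon))\,q_v$ may depend on all predecessors of $v$.

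Suppose that $\hat q$ has been chosen on $B$, and let $\hat\sigma_v$ be the resulting drift. The flat parents contribute $\varepsilon^{-\ell(v)}(\sigma_v^{\mathrm{flat}}+O(\varepsilon))$, where $\sigma_v^{\mathrm{flat}}$ is computed from $q^0$. The slower parents contribute $O(\varepsilon^{1-\ell(v)})$. So
$$e=\hat\sigma_v-\varepsilon^{-\ell(v)}\sigma_v^{\mathrm{flat}}$$
is $O(\varepsilon^{1-\ell(v)})$ and sums to zero. Adding $e(s\mid x)/d_v$ to each flow $\phi(s,t)$ of $q_v$ makes the net outflow equal to $\hat\sigma_v$. It changes each intensity by a factor $1+O(\varepsilon)$, as required.

By the Markov chain tree theorem, the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the intensities on the tree (Freidlin & Wentzell, 1984). As in O'Cinneide (1993), changing every intensity by a factor $1+O(\varepsilon)$ therefore changes every stationary probability by such a factor. Hence $\pi=(1+O(\varepsilon))P$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

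## 5 Unavoidable Entanglement

### 5.1 Rigid Networks

A lower bound requires tables that make real use of the edges. For a node $v$, a nonempty set $F\subseteq Pa(v)$, and an assignment $x_W$ to $W=Pa(v)\setminus F$, we call the matrix $\mathbf p=\big(p_v(s\mid x_F,x_W)\big)$ an *$F$-slice*. Its rows are indexed by $x_F$ and its columns by $s$.

**Definition 5.1** *A Bayesian network is* rigid *if the following hold at every node $v$.*

- **(R1)** *For every $x$, the vectors $p_v(\cdot\mid x^{u,t})-p_v(\cdot\mid x)$, for $u\in Pa(v)$ and $t\ne x_u$, are linearly independent.*
- **(R2)** *If $u,w$ are distinct parents, $t\neq x_u$, and $y$ differs from $x$ exactly at $w$, then the vectors $p_v(\cdot\mid x^{u,t})/p_v(\cdot\mid x)$ and $p_v(\cdot\mid y^{u,t})/p_v(\cdot\mid y)$ are not proportional.*
- **(R3)** *In every $F$-slice with $|F|=1$, no two columns are proportional.*
- **(R4)** *Let $\mathbf p$ be an $F$-slice with $|F|\ge2$, and let $\omega=P(x_F\mid x_W)$. If $\mathbf D$ and $\mathbf C$ are intensity matrices such that $\mathbf D$ is variable-based, $\omega\mathbf D=0$, and $\mathbf D\mathbf p=\mathbf p\mathbf C$, then $\mathbf D=0$ and $\mathbf C=0$.* ∎

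If no node has two or more parents, (R2) and (R4) are vacuous, and square invertible tables satisfy (R1) and (R3).

**Lemma 5.2** *If a positive matrix $\mathbf p$ has no two proportional columns and $\mathbf p\mathbf C=0$ for an intensity matrix $\mathbf C$, then $\mathbf C=0$.*

*Proof.* The rows of $\mathbf p$ are positive stationary vectors, so every communicating class of $\mathbf C$ is closed. On each class the rows are proportional, and hence so are the columns. Every class is therefore a single absorbing state. ∎

**Lemma 5.3** *Every $\mathcal G$ has a rigid Bayesian network.*

*Proof.* We choose domains and tables in topological order. Take $d_v\ge\max\{2,\,1+\sum_{u\in Pa(v)}(d_u-1)\}$. Each instance of (R1)–(R3) then fails only on a proper algebraic set of tables. Condition (R4) is open in $p_v$, since nonzero solutions $(\mathbf D,\mathbf C)$ can be normalized and passed to a limit. So it suffices to find one positive table satisfying (R4), and then perturb it.

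Name the values of each variable $0,1,2,\dots$. For an assignment $x$ to $Pa(v)$, let
$$g(x)=2\,\#\{j:x_j\ge2\}+\big(\#\{j:x_j=1\}\bmod 2\big).$$
Rank the assignments $r(x)=1,2,\dots$ in order of increasing $g$, breaking ties arbitrarily. Let $f(x)=-\theta^{r(x)}$, where $\theta>0$ is smaller than every probability $P(x_{Pa(v)})$. Choose distinct $\gamma_s\in(-1,1)$ with sum zero, and set
$$p_v(s\mid x)=\big(1+\gamma_sf(x)\big)/d_v.$$

Fix a slice with $|F|\ge2$, and restrict $f$ to it. Let $\bar f$ be its mean under $\omega$. The restricted function has two useful properties.

First, it has at least two local minima with respect to single-variable moves. Indeed, every $x_F\in\{0,1\}^F$ that makes the total number of ones even is a local minimum.

Second, only its global minimizer $x^*$ has $f\le\bar f$, because for any other $x$,
$$\bar f\le\omega(x^*)f(x^*)<\theta f(x^*)\le f(x).$$

Suppose that $\mathbf D$ and $\mathbf C$ satisfy the hypotheses of (R4). The columns of $\mathbf p$ span the same space as $1$ and $f$, so $\mathbf Df$ lies in that space. Since $\omega\mathbf D=0$, we have $\mathbf Df=-a(f-\bar f)$ for some $a$, and
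$$\sum_{x\ne y}\omega(x)\,\mathbf D(x,y)\,\big(f(y)-f(x)\big)^2=2a\,\mathrm{Var}_\omega f .$$
So $a\ge0$. At a local minimum other than $x^*$, we have $\mathbf Df\ge0$ and $f>\bar f$, which forces $a=0$. As $f$ is injective, the displayed identity gives $\mathbf D=0$. Lemma 5.2 then gives $\mathbf C=0$. ∎

### 5.2 From Speeds to Levels

Let $P$ be rigid, and consider any CTBN over $\mathcal G$ whose steady state is within $\varepsilon$ of $P$. Write $\lambda_A=\max_{u\in A}\lambda_u$. For an ancestral set $A$, the identity $P_A\mathbf Q_A=(P_A-\pi_A)\mathbf Q_A$ gives $I_A=O(\varepsilon\lambda_A)$.

Let $v\in A$ have no children in $A$, and let $B=A\setminus\{v\}$. Lemma 4.1 gives
$$\sigma^B_v(s\mid x)=\delta_v(s\mid x)+O(\varepsilon\lambda_A).\tag{4}$$
Here $\delta_v$ is $O(\lambda_v)$ and depends only on $x_{Pa(v)}$. By (R1), we can solve (3) for the individual backward intensities, using coefficients that depend only on $x_{Pa(v)}$. Thus, for each $u\in Pa(v)$, there is a function $\beta_u=O(\lambda_v)$ such that
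$$b_u^B(x,t)=\beta_u(x_{Pa(v)},t)+O(\varepsilon\lambda_A).\tag{5}$$
Note also that the largest values of $b_u^B$ and of $\tilde q_u$ are within constant factors of $\lambda_u$.

**Lemma 5.4** *If $u\to v$, then $\lambda_u=O(\lambda_v)$.*

*Proof.* Use induction on $v$, with $A=An(v)$. By the induction hypothesis, $\lambda_A=O(\lambda_v+\lambda_{Pa(v)})$. So (5) gives $\lambda_{Pa(v)}=O(\lambda_v)+O(\varepsilon\lambda_{Pa(v)})$, and the last term can be absorbed when $\varepsilon$ is small. ∎

**Lemma 5.5** *Let $c$ and $v$ be distinct children of $u$, where $c$ is not a descendant of $v$ and $Fa(c)\not\subseteq Pa(v)$. Then $\lambda_u=O(\varepsilon\max\{\lambda_c,\lambda_v\})$.*

*Proof.* Take $A=An(c)\cup An(v)$. Then $v$ has no children in $A$, and $\lambda_A=O(\max\{\lambda_c,\lambda_v\})$ by Lemma 5.4.

Let $k$ be the last child of $u$ in $B$, in a topological order, for which $Fa(k)\not\subseteq Pa(v)$. The factors in (2) for later children depend only on $x_{Pa(v)}$. Fixing $t$ and dividing them out of (5), we obtain
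$$h(x)\,\Lambda_k(x)=\beta'(x_{Pa(v)})+O(\varepsilon\lambda_A).$$
Here $h$ is the product of $\tilde q_u$ and the factors for earlier children, so it does not depend on $x_k$.

If $k\notin Pa(v)$, vary $x_k$. This leaves $h$ and $\beta'$ unchanged, whereas $\Lambda_k$ is not constant in $x_k$, by (R1). Hence $h(x)=O(\varepsilon\lambda_A)$.

Otherwise, $k$ has a parent $w\notin Pa(v)$. Let $y$ differ from $x$ exactly at $w$. For every common value of $x_k$ and $y_k$,
$$h(x)\Lambda_k(x)-h(y)\Lambda_k(y)=O(\varepsilon\lambda_A).$$
By (R2), we again get $h(x)=O(\varepsilon\lambda_A)$.

This bound holds for all $x$ and $t$, so $\lambda_u=O(\varepsilon\lambda_A)$. ∎

*Proof of Theorem 3.2(b).* By Lemma 5.3 and the remark after Definition 5.1, it suffices to prove the bound for rigid $P$. We may assume that $\kappa\ge1$.

Suppose that the bound fails. There is then a sequence $\varepsilon\to0$ of CTBNs, within $\varepsilon$ of $P$, whose spread is $o(\varepsilon^{-\kappa})$. Rescale time so that the least speed is $1$. Pass to a subsequence along which $\varepsilon^m\lambda_v$ converges in $[0,\infty]$ for all $v$ and all $m=0,\dots,\kappa$. Let $\ell(v)$ be the largest $m$ for which the limit is nonzero. Then $0\le\ell(v)\le\kappa-1$. We obtain a contradiction by showing that $\ell$ is a layering.

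Lemma 5.4 gives (L1). For (L2), name the two children so that $c$ is not a descendant of $v$. If $Fa(c)\not\subseteq Pa(v)$, Lemma 5.5 shows that the two edges cannot both be flat.

For (L3), let $u\to v$ be flat, so that $\varepsilon\lambda_v=o(\lambda_u)$. Suppose that $F=Pa(u)\setminus Pa(v)$ is nonempty, and let $W=Pa(u)\cap Pa(v)$. We make two observations.

1. *Changing $x_F$ changes $\tilde q_u$ by $o(\lambda_u)$.* Every child $c\neq v$ of $u$ in $An(v)$ is joined to $u$ by a flat edge, so $Fa(c)\subseteq Pa(v)$ by (L2). Apply (5) with $A=An(v)$ and divide out the factors $\Lambda_c$. This shows that $\tilde q_u$ is within $O(\varepsilon\lambda_v)$ of a function of $x_{Pa(v)}$.
2. *Every $w\in W$ has $\lambda_w=o(\lambda_u)$.* Lemma 5.5, applied to the children $u$ and $v$ of $w$, gives $\lambda_w=O(\varepsilon\lambda_v)$.

We now consider the balance equation at $u$, with $A=An(u)$ and $B=A\setminus\{u\}$. By Lemma 5.4, we can pass to a subsequence along which $\tilde q_u/\lambda_u$ and the ratios $b_j^B/\lambda_u$, for $j\in Pa(u)$, all converge.

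By observation 1, the limit of $\tilde{\mathbf Q}_{u\mid x}/\lambda_u$ depends only on $x_W$. Fix $x_W$ so that this limit, $\mathbf C$, is nonzero. By (5), the limits of $b_j^B/\lambda_u$ depend only on $x_{Pa(u)}$. By observation 2, they vanish for $j\in W$. For $j\in F$, they define a variable-based intensity matrix $\mathbf D$ on the values of $F$. With $\mathbf p$ the $F$-slice of $p_u$ at $x_W$, the limit of (4) is
$$\mathbf D\mathbf p=\mathbf p\mathbf C .$$

The backward flows $P_B(x)\,b_j^B(x,t)$, for $j\in B$, are the forward flows reversed. Their net inflow at $x$ is therefore $-P_B(x)I_B(x)=o(\lambda_u)$. Sum this over all $x$ with a given $x_{Pa(u)}$. Moves of variables outside $Pa(u)$ cancel, and in the limit we get $\omega\mathbf D=0$ for $\omega=P(x_F\mid x_W)$.

Since $\mathbf C\ne0$, condition (R4) rules out $|F|\ge2$. So $F=\{j\}$. If $j\to u$ were not flat, we would have $\lambda_j=o(\lambda_u)$, and hence $\mathbf D=0$. Then (R3) and Lemma 5.2 would give $\mathbf C=0$. This proves (L3), and with it the theorem. ∎

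## 6 Chains and Trees

The constants in Theorem 3.2 depend on $P$, and so on $n$. For trees, we can give a bound with absolute constants. Let $\mathcal G$ be a tree directed away from its root, and let the variables take values $\pm1$. Let $P$ be the Bayesian network in which the root is uniform and every other variable agrees with its parent with probability $3/4$.

**Theorem 6.1** *For $0<\varepsilon\le10^{-3}$, we have $\rho_P(\varepsilon)\ge\frac18(125\,\varepsilon)^{-\kappa(\mathcal G)}$.*

*Proof.* Consider a CTBN within $\varepsilon$ of $P$. Let $m_v$ be the mean under $P$ of the intensity with which $X_v$ flips. Each assignment to a family has probability at least $1/8$, so $m_v\le\lambda_v\le8m_v$. Since $\mathbf E_\pi[\mathbf Qf]=0$, every function $f$ satisfies
$$|\mathbf E_P[\mathbf Qf]|\le2\varepsilon\max|\mathbf Qf|.$$

For a fork $c\leftarrow u\to v$, take $f=(x_c-x_u/2)(x_v-x_u/2)$. Flipping $X_c$ or $X_v$ changes $f$ by at most $3$, and contributes zero to $\mathbf E_P[\mathbf Qf]$. Flipping $X_u$ changes $f$ by $x_u(x_c+x_v)$, and contributes $m_u$. Hence
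$$m_u\le16\,\varepsilon\,(2m_u+3m_c+3m_v).\tag{6}$$

For a chain $j\to u\to v$, take $f=x_v(x_j-x_u/2)$. Flipping $X_v$ changes $f$ by at most $3$, and contributes zero because $\mathbf E_P[X_j\mid X_u,X_v]=X_u/2$. Flipping $X_u$ changes $f$ by $x_ux_v$, and contributes $m_u/2$. Flipping $X_j$ changes $f$ by $-2x_jx_v$, and contributes $-m_j/2$. Hence
$$|m_u-m_j|\le32\,\varepsilon\,(2m_j+m_u+3m_v).\tag{7}$$

Call an edge $u\to v$ *steep* if $m_v\ge m_u/(125\varepsilon)$, which implies $m_v\ge8m_u$. If neither edge of a fork were steep, (6) would give $m_u\le0.8\,m_u$. If $j\to u$ were steep and $u\to v$ were not, (7) would give $0.875\,m_u\le0.808\,m_u$. Both are impossible, so the edges that are not steep form a path starting at the root.

By (1), some node is reached from that path by $\kappa$ consecutive steep edges. The two ends of this route have mean intensities in a ratio of at least $(125\varepsilon)^{-\kappa}$, and the bound follows. ∎

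**Example 6.2** Let the tree be a path on $2L+1$ nodes. The distribution $P$ does not depend on the choice of root, and the resulting graphs are Markov equivalent.

If the root is at one end, Lemma 4.2 gives an exact CTBN. The root flips with intensity $1/2$. Every other variable moves toward its parent with intensity $3/2$ and away from it with intensity $1/6$. This is a finite version of the directed Ising chain (Godrèche & Bray, 2009), and its spread is $3$.

If the root is in the middle, then $\kappa=L$. Any CTBN whose steady state is within $10^{-3}$ of the same distribution has spread at least $8^{L-1}$.

## 7 Discussion and Conclusions

We have determined, for every acyclic graph, the worst-case separation of time granularities that a CTBN needs in order to reproduce a Bayesian network in its steady state. The exponent is the least height of a layering, and it vanishes exactly when every Bayesian network over the graph can be reproduced without error.

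It is instructive to compare this with the usual measures of complexity for Bayesian networks. Treewidth is the same for Markov equivalent graphs, and it is small for all of our examples. The quantity $\kappa$ behaves differently. Once a variable runs much faster than its parent, its own transitions carry information about that parent, and its children must run faster still to avoid recording it. A single fork can thus force a new time granularity on every later generation of a branch. As a result, two graphs that no snapshot data can distinguish may differ greatly in their plausibility as mechanisms.

Our results leave two questions open. First, the rigid networks of Lemma 5.3 use domains that grow along the graph. For trees, binary variables already attain the worst case, but for general graphs with a fixed domain size we have not determined the exponent. Second, adding edges can reduce $\kappa$, since a complete acyclic graph has $\kappa=0$. We do not know the best trade-off between additional parents and additional time granularities.
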